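# Every Finite Curve of Normalized Objective Values in (0,1) Is Possible for COSEM-MAP, but Not for COSEM-ML

Claude

*Autonomous unpublished manuscript*

**Abstract**

The COSEM algorithms for emission tomography decrease a complete data objective. Their authors left open whether they also decrease the objective that one wants to minimize. We ask more generally which convergence curves they can produce, the curve being the excess of the objective over its minimum, divided by the initial excess. For COSEM-MAP with a quadratic nearest-neighbor prior and any number $L\ge2$ of subsets, every finite sequence in $(0,1)$ occurs for a suitable problem and initial image. For COSEM-ML with $L\ge2$, every finite positive sequence occurs after multiplication by a small enough constant. This rescaling is needed in general. For every ML problem, with any number of subsets in a fixed cyclic order, the increases of the curve sum to at most 5, and no value exceeds the largest of the $m$ preceding values by more than $(6/7)^m$. The exponential dependence on $m$ is optimal up to its base. We also give a noise-free, balanced, three-pixel problem on which COSEM-ML reaches the unique solution exactly and then leaves it, and a sufficient condition for an ML iteration to be monotone.

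**Index Terms**

Emission tomography, incremental EM, ordered subsets, monotonicity, convergence curves.

## I. INTRODUCTION

Iterative methods for maximum likelihood (ML) and maximum a posteriori (MAP) reconstruction are commonly compared by plotting the objective against the iteration number. For the EM algorithm [1] this curve never rises. Ordered subsets [2] make it fall faster at first, but convergence is lost unless the method is modified, for example by a relaxation schedule [3].

COSEM (Complete data Ordered Subsets EM) needs no such schedule. It is an incremental EM method [4], developed for ML and MAP reconstruction by Hsiao, Rangarajan, Khurd and Gindi [5] and derived independently for ML by Gunawardana [6]. The authors of [5] left its monotonicity open. They noted that incremental EM had been observed to be non-monotone on a nonconvex mixture problem [6], and suggested that the convex tomographic problem might behave better. All of their simulations were monotone, including some designed to provoke an increase.

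Later analyses establish descent of an augmented objective [7], [8], guarantees for randomly sampled subsets [9], [10], or linear convergence of a related cyclic method for smooth, strongly convex sums [11]. To our knowledge, they neither settle the question for COSEM nor bound its possible increases independently of the problem and the number of subsets.

We ask which curves COSEM can produce at all. The form of the question comes from the theorem of Greenbaum, Pták and Strakoš that any nonincreasing curve is possible for GMRES [12]. We find that neither COSEM algorithm is monotone, and that the two fail to very different degrees.

Section II states the problem and Section III recalls the algorithms. Sections IV and V construct prescribed finite curves for COSEM-MAP and, at a small scale, for COSEM-ML. Section VI bounds the increases of COSEM-ML for a fixed subset order. Section VII gives small examples, and Section VIII is a discussion.

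## II. STATEMENT OF THE PROBLEM

Let $f$ be an image with $N$ pixels, $H$ a nonnegative system matrix without zero rows, and $g\ge0$ the data. The sensitivities are $D_j=\sum_iH_{ij}$. We assume that every pixel is seen by a bin with a positive count. Put
$$d(a,b)=a\log(a/b)-a+b,$$
with $d(0,b)=b$, and let $\mathrm{KL}$ denote the sum of $d$ over the entries of two arrays. Up to an additive constant, the objective of [5] is
$$E(f)=\mathrm{KL}(g,Hf)+\beta\sum_j\sum_{j'\in\mathcal N(j)}w_{jj'}(f_j-f_{j'})^2.\tag{1}$$
The ML problem has $\beta=0$ and the MAP problem has $\beta>0$.

Let $E^*\ge0$ be the minimum of $E$ over $f\ge0$. Let $f^k$ be the image after $k$ complete iterations, starting from a positive image $f^0$ that is not a minimizer. The normalized objective difference, which is the curve plotted in [5], is
$$\mathrm{NOD}(k)=e_k/e_0,\qquad e_k=E(f^k)-E^*.\tag{2}$$
We study which sequences $\mathrm{NOD}(1),\dots,\mathrm{NOD}(K)$ occur as the problem and $f^0$ vary.

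## III. COMPLETE DATA OBJECTIVE AND THE COSEM ALGORITHMS

The bins are partitioned into subsets $S_1,\dots,S_L$, always visited in this order. Define
$$P_{ij}(f)=g_iH_{ij}f_j/(Hf)_i.$$
As in [5], the complete data $C$ start at $C^0=P(f^0)$.

Sub-iteration $(k,l)$ reads the current image $\hat f=f^{(k,l-1)}$ and replaces the rows of $C$ in $S_l$ by those of $P(\hat f)$. With $B_j=\sum_iC_{ij}$, it then takes $f_j^{(k,l)}$ to minimize
$$D_jf_j-B_j\log f_j+\frac\beta2\sum_{j'}(w_{jj'}+w_{j'j})(2f_j-\hat f_j-\hat f_{j'})^2\tag{3}$$
over $f_j\ge0$. The last term is De Pierro's separable surrogate for the prior [13]. For ML the update is $f_j=B_j/D_j$. We write $f^{(k,0)}=f^{k-1}$ and $f^k=f^{(k,L)}$, and let $C^k$ be the complete data after iteration $k$. Sub-iteration $(1,1)$ updates the image but leaves $C$ unchanged.

The complete data objective $E_{\rm cmp}(C,f)$ is (1) with its first term replaced by $\sum_{ij}d(C_{ij},H_{ij}f_j)$. Since the rows of $C$ sum to $g$,
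$$E_{\rm cmp}(C,f)=E(f)+\mathrm{KL}(C,P(f)).$$
Define
$$\Phi_k=E_{\rm cmp}(C^k,f^k)-E^*,\qquad \Gamma_k=\Phi_{k-1}-\Phi_k,\qquad s_k=\mathrm{KL}(C^k,P(f^k)).$$
Replacing a row lowers $E_{\rm cmp}$ by the divergence between the old and new rows, and the image update does not raise it. Hence
$$\Phi_0=e_0,\qquad \Phi_k=e_k+s_k,\qquad \Gamma_k\ge\mathrm{KL}(C^{k-1},C^k).\tag{4}$$
In particular, $0\le\mathrm{NOD}(k)\le1$.

Our constructions use two further facts. First, for $a,b>0$ the substitution
$$(g,f^0,H,\beta)\mapsto(ag,\ bf^0,\ aH/b,\ a\beta/b^2)\tag{5}$$
multiplies the iterates by $b$ and their objective values by $a$, so it preserves NOD.

Second, we use the Poincaré–Miranda theorem [14]. It states that a continuous map from a cube in $\mathbb R^K$ to $\mathbb R^K$ has a zero if, for each $k$, its $k$th component is negative on the lower $k$th face and positive on the upper $k$th face.

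## IV. CONVERGENCE CURVES OF COSEM-MAP

We show that, apart from the endpoint values, $0\le\mathrm{NOD}\le1$ is the only constraint on a finite COSEM-MAP curve.

**Theorem 1.** *Let $L\ge2$, $\beta>0$ and $\nu_1,\dots,\nu_K\in(0,1)$. Take a row of $N=LK+1$ pixels with unit nearest-neighbor weights. There are a positive matrix $H$, positive integer data $g$, $L$ subsets and a positive initial image for which COSEM-MAP has $\mathrm{NOD}(k)=\nu_k$ for $k=1,\dots,K$.*

The idea is to make the prior deliver a pulse to one pixel at the end of each iteration. The objective registers the pulse, but the pulse is gone when the relevant bin next reads the image.

### A. A limiting problem

We first take $\beta=1/4$ and allow zeros in the data and the initial image. Each subset is a single bin. Bin 2 has count 1 and row $(1,0,\dots,0,e^{-T})$, where $T\ge1$. The other bins have count 0 and equal positive rows, chosen so that
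$$D=(\Lambda,1,\dots,1),\qquad\Lambda=8^N.$$

While the single count is assigned to pixel $N$, we have $B=(0,\dots,0,1)$. Then (3) keeps $f_N$ positive and gives
$$f_1=\tfrac12\big(\hat f_1+\hat f_2-\Lambda\big)_+,\qquad f_j=\tfrac14\big(\hat f_{j-1}+2\hat f_j+\hat f_{j+1}-1\big)_+\quad(1<j<N).\tag{6}$$

### B. Prescribing the first pixel

Number the sub-iterations $t=1,\dots,LK$. Given $\omega\in[0,1]^K$, put $h_1^t=e^{-\omega_kT}$ for $t=kL$, $1\le k\le K$. Put $h_1^t=0$ for all other $t$, including $t=0$.

We solve the recursion in the space direction, as is done in motion planning for the heat equation [15]:
$$h_2^t=2h_1^{t+1}-h_1^t,\qquad h_{j+1}^t=4h_j^{t+1}-2h_j^t-h_{j-1}^t+1\quad(j\ge2).\tag{7}$$
This defines $h_j^t$ for $j+t\le N$, with $|h_j^t|\le8^{j-1}$. Thus
$$F_j^t=\Lambda(j-1)+h_j^t$$
is nonnegative, and is at least 1 for $j\ge2$.

Start from $f_j^0=F_j^0$. We claim that after $t\le LK$ sub-iterations the count is on pixel $N$, and that $f_j=F_j^t$ for $j\le N-t$.

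This holds at $t=0$ because $f_1^0=0$. Afterwards bin 2 reads only the images with $t\equiv1\pmod L$. Since $L\ge2$, these have $f_1=0$, so the count stays on pixel $N$. Equation (6) therefore applies at the next step, and by (7) it produces $F_j^{t+1}$ for $j\le N-t-1$. The claim follows by induction. In particular,
$$f_1^k=e^{-\omega_kT},\qquad k=1,\dots,K.$$

### C. The objective values

Since $B$ and $D$ are fixed, these iterates depend on $T$ and $\omega$ only through the numbers $e^{-\omega_kT}\in[0,1]$, and they do so continuously. They are therefore bounded independently of $T$ and $\omega$. On bounded images,
$$E(f)=-\log(f_1+e^{-T}f_N)+O(1).$$
Consequently, uniformly in $\omega$ as $T\to\infty$,
$$E(f^0)=T+O(1),\qquad E(f^k)=\omega_kT+O(1),\qquad 0\le E^*\le E(1,\dots,1)=O(1).\tag{8}$$

For each $T$, replace the zero entries of $H$, $g$ and $f^0$ by a small positive rational number. Every projection $(Hf)_i$ met above is positive, and the minimizer of (3) is continuous in its parameters, including at $B_j=0$. By compactness of the cube, the replacement can be made so small that $E(f^0),\dots,E(f^K)$ and $E(1,\dots,1)$ change by at most 1 for all $\omega$. Then (8) still holds, and
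$$\mathrm{NOD}(k)=\omega_k+O(1/T).$$

For large $T$, the difference $\mathrm{NOD}(k)-\nu_k$ is negative when $\omega_k=0$ and positive when $\omega_k=1$. The Poincaré–Miranda theorem gives an $\omega$ at which all these differences vanish. Finally, (5) makes the counts integers and gives $\beta$ the required value. This proves Theorem 1.

## V. CONVERGENCE CURVES OF COSEM-ML

Without a prior, we can still prescribe the curve if its values are small.

**Theorem 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $L\ge2$, and let $\nu_1,\dots,\nu_K$ be positive numbers whose maximum $\overline\nu$ and minimum $\underline\nu$ satisfy*
$$\overline\nu^{\,2}\le c^K\underline\nu.\tag{9}$$
*Then there are a positive matrix $H$ with $2K+1$ linearly independent columns, positive integer data $g$, $L$ subsets and a positive initial image for which COSEM-ML has $\mathrm{NOD}(k)=\nu_k$ for $k=1,\dots,K$.*

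These problems have a unique ML solution. Any finite positive sequence satisfies (9) after multiplication by a small enough constant. In particular, the likelihood can fall during arbitrarily many consecutive iterations.

### A. A two-subset problem and its linearization

For $m=1,\dots,K$, choose $a_m\in[1/4,1/2]$ and $b_m=1-a_m$ so that
$$\lambda_m:=a_mb_m=\frac3{16}+\frac m{16K}.$$
Let $A=\sum_ma_m$, so $K/4\le A\le K/2$. Call the pixel values $z_1,\dots,z_K,p_1,\dots,p_K,q$.

Subset $S_1$ is one bin with mean $\sum_ma_mz_m$ and count $A$. Subset $S_2$ has $K$ bins with means $b_mz_m+p_m$ and counts $G\ge1$, and one bin with mean $q$ and count 1. All sensitivities equal 1. The image $f^*$ with $z_m=q=1$ and $p_m=G-b_m$ fits the data, so $E^*=0$. We start from
$$z_m=1,\qquad p_m=G-b_m-\varepsilon G\zeta_m/b_m^2,\qquad q=1+\varepsilon\rho,$$
where $\zeta$ and $\rho$ will be chosen below.

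Let $a_m+\varepsilon\alpha_m$ and $b_m+\varepsilon\gamma_m$ be the counts that $S_1$ and $S_2$ assign to $z_m$. Put
$$x_m=\alpha_m+\gamma_m,\qquad y=A^{-1}\sum_ma_mx_m.$$
After any sub-iteration we have $z_m=1+\varepsilon x_m$, $p_m=G-b_m-\varepsilon\gamma_m$ and $q=1$.

Now let $\varepsilon\to0$ with $G$ fixed. All the limits that follow are uniform for bounded $\zeta$ and $\rho$. The initial values tend to $\alpha_m=0$ and $\gamma_m=\zeta_m/b_m$, and sub-iteration $(1,1)$ leaves them unchanged. The later updates become
$$S_1:\ \alpha_m\leftarrow a_m(x_m-y),\qquad S_2:\ \gamma_m\leftarrow b_mx_m-\frac{b_m}G(b_mx_m-\gamma_m).\tag{10}$$
Let a superscript $k$ denote the solution of this linear recursion after iteration $k$. Expanding $d$ to second order gives
$$\frac{2e_0}{\varepsilon^2}\to G\sum_m\frac{\zeta_m^2}{b_m^4}+\rho^2,\qquad \frac{2e_k}{\varepsilon^2}\to A(y^k)^2+\frac1G\sum_m(b_mx_m^k-\gamma_m^k)^2.\tag{11}$$

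### B. Prescribing the residual of the first bin

First drop the $1/G$ term in (10). Then $x_m^1=\zeta_m$. With the convention $x_m^0=y^0=0$, eliminating $\alpha$ and $\gamma$ gives, for $k\ge1$,
$$x_m^{k+1}-x_m^k=\lambda_m(x_m^k-x_m^{k-1})-(a_m+\lambda_m)y^k+\lambda_my^{k-1}.\tag{12}$$
Given $\omega\in[0,2]^K$, set $\omega_0=0$ and define
$$\varphi_m^1=0,\qquad\varphi_m^{k+1}=\lambda_m\varphi_m^k-(a_m+\lambda_m)\omega_k+\lambda_m\omega_{k-1}.$$
By induction, $|\varphi_m^k|\le2$. Let $\zeta=\zeta(\omega)$ solve the Vandermonde system
$$\sum_m\frac{a_m\zeta_m}A\lambda_m^{k-1}=\omega_k-\omega_{k-1}-\sum_m\frac{a_m}A\varphi_m^k,\qquad k=1,\dots,K.\tag{13}$$
Induction in (12) now yields $x_m^k-x_m^{k-1}=\lambda_m^{k-1}\zeta_m+\varphi_m^k$ and $y^k=\omega_k$.

The right sides of (13) are at most 4 in absolute value. The absolute values of the coefficients of the $m$th Lagrange polynomial for the nodes $\lambda_1,\dots,\lambda_K$ sum to at most
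$$\frac{(5/4)^{K-1}(16K)^{K-1}}{(m-1)!\,(K-m)!}\le\frac{(40K)^{K-1}}{(K-1)!}\le(40e)^K.$$
Hence $|\zeta_m|\le8K(40e)^K$.

Restore the $1/G$ term and keep this $\zeta$. In the maximum norm on $(\alpha,\gamma)$, each map in (10) has norm at most 3 and differs from the simplified map by at most $1/G$. At most $2K$ maps are applied. There is therefore an absolute constant $Q_0>1$ such that, with $Q=Q_0^K$,
$$|\zeta_m|\le Q,\qquad|b_mx_m^k-\gamma_m^k|\le Q,\qquad|y^k-\omega_k|\le Q/G\tag{14}$$
for all $G\ge1$, $\omega\in[0,2]^K$ and $k\le K$.

### C. Matching the curve exactly

Take $c=1/(384Q_0^4)$ and $G=6Q^2\overline\nu/\underline\nu$. By (9) and (14),
$$G\sum_m\zeta_m^2/b_m^4\le64AQ^2G=384AQ^4\overline\nu/\underline\nu\le A/\overline\nu.$$
We can thus choose a continuous $\rho(\omega)\ge0$ that makes the first limit in (11) equal to $A/\overline\nu$. Then
$$\mathrm{NOD}(k)\to\overline\nu\Big[(y^k)^2+\frac1{AG}\sum_m(b_mx_m^k-\gamma_m^k)^2\Big]$$
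uniformly in $\omega$. When $\omega_k=0$, this limit is at most $5\overline\nu Q^2/G<\underline\nu$. When $\omega_k=2$, we have $y^k>1$ and the limit exceeds $\overline\nu$. Fix $\varepsilon$ so small that $f^0$ is positive and $\mathrm{NOD}(k)$ itself obeys these strict inequalities.

We make two further perturbations. First add bins that each see one pixel $j$, with entry $\eta$ and count $\eta f_j^*$. Use every pixel, and add enough bins to fill $S_3,\dots,S_L$. (If $L=2$, put them in $S_2$.) Now $H$ has full column rank, and $E^*$ is still 0. As $\eta\to0$, the iterates and objective values tend to the previous ones uniformly in $\omega$, so the strict inequalities hold for some $\eta>0$.

Second, replace the zero entries of $H$ by small positive numbers and the counts by nearby rationals. Here $0\le E^*\le E(f^*)\to0$, so the strict inequalities again persist, as does the rank. The Poincaré–Miranda theorem and (5) complete the proof of Theorem 2.

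## VI. BOUNDS FOR COSEM-ML

We next show that a smallness condition is needed in Theorem 2.

**Theorem 3.** *For every problem as in Section II and any subsets visited in a fixed cyclic order, COSEM-ML satisfies*
$$\sum_{k\ge1}\ \sup_{n\ge k}\,\big[\mathrm{NOD}(n)-\mathrm{NOD}(k)\big]\le5.\tag{15}$$
*Moreover, for $k,m\ge1$ and $n\ge k+m$,*
$$\mathrm{NOD}(n)\le\max_{k\le r<k+m}\mathrm{NOD}(r)+(6/7)^m.\tag{16}$$

### A. The gap between the two objectives

In Appendix A we prove that, for $k\ge1$,
$$s_k\le\tfrac32\,\mathrm{KL}(C^{k-1},C^k)+\tfrac92\,\mathrm{KL}(C^k,C^{k+1})\le\tfrac32\Gamma_k+\tfrac92\Gamma_{k+1}.\tag{17}$$
For $n>k$, (4) gives $e_n\le\Phi_{k+1}=e_k+s_k-\Gamma_{k+1}$. Therefore
$$e_n-e_k\le s_k-\Gamma_{k+1}\le\tfrac32\Gamma_k+\tfrac72\Gamma_{k+1}.\tag{18}$$
Since $\sum_k\Gamma_k\le e_0$, summation gives (15).

### B. The exponential bound

Let $\mu=\max_{k\le r<k+m}e_r$ and $\Psi_r=\Phi_r-\mu$. For $k\le r<k+m$ we have $\Psi_r\le s_r$. Substituting $\Gamma_r=\Psi_{r-1}-\Psi_r$ in (17) yields
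$$9\Psi_{r+1}\le4\Psi_r+3\Psi_{r-1}.$$
Both $\Psi_{k-1}$ and $\Psi_k$ are at most $e_0$, and $4(6/7)+3\le9(6/7)^2$. By induction, $\Psi_{k+j}\le(6/7)^je_0$ for $-1\le j\le m$. Since $e_n\le\Phi_{k+m}=\mu+\Psi_{k+m}$, we obtain (16). This proves Theorem 3.

The exponential order cannot be improved. Theorem 2, applied with $K=m+1$, $\nu_1=\dots=\nu_m=c^K/4$ and $\nu_K=c^K/2$, produces an excess of $c^{m+1}/4$.

For COSEM-MAP, Theorem 1 shows that no finite constant can replace 5 in (15), and that no number below 1 can replace $(6/7)^m$ in (16).

### C. A sufficient condition for a monotone iteration

Let $B^k_{lj}=\sum_{i\in S_l}C^k_{ij}$, and define
$$\kappa_k=\max_{j,\ 0\le l\le L}\frac{f_j^k}{f_j^{(k,l)}},\qquad\sigma_k=\max_j\sum_l\Big(\frac{B_{lj}^k}{D_jf_j^k}\Big)^2.$$
The first quantity measures pixel growth during iteration $k$. The second equals $1/L$ when all subsets contribute equally to every pixel.

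**Theorem 4.** *In the setting of Theorem 3, let $k\ge2$. Then $E(f^{k+1})\le E(f^k)$ whenever*
$$\Gamma_{k+1}\ge\kappa_k\,\frac{17+16\sigma_k}{32}\,\Gamma_k.$$

This follows from (4), the first inequality in (18), and the estimate
$$s_k\le\kappa_k\,\frac{17+16\sigma_k}{32}\,\mathrm{KL}(C^{k-1},C^k),\tag{19}$$
which is proved in Appendix B.

For example, suppose that $\kappa_k\le1.2$ and that no subset supplies more than a quarter of any pixel's counts. Then the objective can rise only if $\Gamma_{k+1}<0.8\,\Gamma_k$.

## VII. EXAMPLES

All examples in this section concern COSEM-ML and can be checked by hand.

### A. Reaching the solution and leaving it

Take three pixels, $f^*=(1,1,1)$ and $g=Hf^*$. For $0<\eta<1/4$, let the four subsets have the following rows:

- $S_1$: $(\frac14,0,0)$, $(0,\frac14,0)$, $(0,0,\frac14)$.
- $S_2$ and $S_4$: $(\frac14,\frac14,0)$, $(0,0,\frac14)$.
- $S_3$: $(\frac14,0,0)$, $(0,\eta,\eta)$, $(0,\frac14-\eta,0)$, $(0,0,\frac14-\eta)$.

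Each subset has sensitivity $1/4$ at each pixel, and $f^*$ is the unique ML solution.

Write the allocations of the two-pixel bins in $S_2,S_3,S_4$ as $(\frac14+u,\frac14-u)$, $(\eta+v,\eta-v)$ and $(\frac14+w,\frac14-w)$. After any sub-iteration,
$$f=(1+u+w,\ 1-u-w+v,\ 1-v).$$
The updates are
$$u\text{ or }w\ \leftarrow\ \frac{2(u+w)-v}{4(2+v)},\qquad v\ \leftarrow\ \eta\,\frac{2v-u-w}{2-u-w}.\tag{20}$$

For small $\varepsilon>0$, put $u_0=-29\varepsilon+24\varepsilon^2$, $u_1=8\varepsilon-4\varepsilon^2$ and
$$v_0=\frac{4u_0-8u_1}{1+4u_1},\qquad\eta=\frac{-2\varepsilon(2-u_0-u_1)}{2v_0-u_0-u_1}.$$
As $\varepsilon\to0$, we have $v_0\to0$ and $\eta\to4/339$. The ratios $f_1^0/f_2^0$ and $f_2^0/f_3^0$ can therefore be chosen to give the initial state $(u_0,v_0,u_0)$. Substitution in (20) gives the following exact values.

| Iteration | $u$ | $v$ | $w$ |
|---|---|---|---|
| 0 | $u_0$ | $v_0$ | $u_0$ |
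| 1 | $u_1$ | $-2\varepsilon$ | $-5\varepsilon$ |
| 2 | $\varepsilon$ | $0$ | $-\varepsilon$ |

Thus $f^2=f^*$. Iteration 3 sets $u=0$ and then $v=\eta\varepsilon/(2+\varepsilon)\ne0$. Hence $\mathrm{NOD}(2)=0<\mathrm{NOD}(3)$.

### B. The fewest pixels and subsets

Three pixels and two subsets suffice for an increase. Let $H$ have rows $(1,0,1)$, $(0,1,1)$, $(0,0,1)$, with $S_1=\{1\}$ and $S_2=\{2,3\}$. Take
$$g=(G,G,10),\qquad f^0=(G-1,\ G/46-1,\ 1).$$
Initially $(C_{13},C_{23})=(1,46)$. As $G\to\infty$, the updates become $C_{l3}\leftarrow f_3$ and $f_3=(C_{13}+C_{23}+10)/3$. In the first four sub-iterations, $f_3$ therefore tends to $19,10,13,11$. The first two bins contribute $O(1/G)$ to $E(f^1)$ and $E(f^2)$, so $E(f^1)\to0$ while $E(f^2)\to d(10,11)>0$.

One subset gives EM, which is monotone. Two pixels also force monotonicity. To see this, normalize $f^0$ so that $\sum_jD_jf_j^0=\sum_ig_i$. This does not raise $E$ or change later iterates, all of which have the same normalization. Then $E$ is a convex function of $p=D_1f_1/\sum_ig_i$, and each $P_{i1}$ is nondecreasing in $p$.

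By symmetry, assume that $p$ starts at or below a minimizer $p^*$. The first sub-iteration is an EM step, which changes $p$ by $-p(1-p)E'(p)/\sum_ig_i\ge0$. Either $p^*=1$ or $p^*$ is a fixed point. By induction, every later update reads a value between the one its subset last read and $p^*$. So $p$ is nondecreasing and stays at most $p^*$, and $E$ never rises.

### C. Increases that never stop

Let $H$ be the $3\times3$ identity with a fourth column of ones, and let $S_l=\{l\}$. Here $E^*=0$, and the ML solution is not unique. Write $c_l=C_{l4}$.

*There are constants $\delta>0$ and $W$ with the following property. Suppose that $0<g_1\le\delta\min(g_2,g_3)$, and that the initial $c_l$ are at most $\delta g_1$ and not all equal. Then, after the first iteration, the objective increases at least once in every $W$ consecutive iterations.*

The start $f^0=(1,1,1,t)$ qualifies for all small $t>0$.

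To prove the statement, let $\bar c$ be the mean of the $c_l$. After any sub-iteration the residuals are $r_l=(Hf)_l-g_l=\bar c-c_l$, which sum to zero. The subsequent updates are exactly
$$c_l\leftarrow c_l+\theta r_l,\qquad\theta=\frac{g_l-c_l}{g_l-c_l+\bar c}\in(0,1).$$
Thus the $c_l$ stay in $(0,\delta g_1]$, and $\theta=1-O(\delta)$. Each update acts on $r$ by a matrix of determinant $1-2\theta/3>0$, so $r$ never vanishes. Also
$$2g_1E=r_1^2+O(\delta)|r|^2.\tag{21}$$

At $\theta=1$, a full iteration acts on $(r_1,r_2)$ by
$$R=\frac1{27}\begin{pmatrix}7&3\\-2&3\end{pmatrix},$$
with eigenvalues $(5\pm i\sqrt2)/27$. Their argument $\phi$ satisfies $2\cos2\phi=46/27$, which is not an algebraic integer. So $R$ is conjugate to a multiple of an irrational rotation.

Every nonzero orbit of $R$ therefore enters the nonempty open cone $|(Rr)_1|>|r_1|$. By compactness of the unit circle, there are $W$ and $\gamma>0$ such that, for every $r$,
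$$\max_{0\le n<W}\big[(R^{n+1}r)_1^2-(R^nr)_1^2\big]\ge\gamma|r|^2.$$
Over $n\le W$ iterations starting from residual $r$, the true residual differs from $R^nr$ by $O(\delta)|r|$. Together with (21), this proves the statement for small $\delta$.

## VIII. DISCUSSION

The monotonicity question of [5] has a negative answer for both algorithms. Convexity does not prevent increases. For ML, neither does the combination of noise-free data, exactly balanced subsets and a unique solution.

The difference between the two algorithms has a simple cause. In COSEM-ML the image is a sum of nonnegative contributions, each stored for a full cycle, so every subset reads each of them. This is expressed by (22) below, and it keeps the constants in (17) independent of $L$. In COSEM-MAP the surrogate step for the prior can raise a pixel and lower it again between two visits to a subset.

Summability of the surrogate gap is also the basis of Mairal's analysis of batch and randomly sampled majorization-minimization [9]. Inequality (17) gives $\sum_ks_k\le6e_0$ for cyclic COSEM-ML, with no smoothness constants or lower bounds on the pixels.

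Our constructions are worst cases, with widely separated scales or carefully chosen starts. They do not show that increases are common for clinical system matrices. Theorem 4 offers a possible explanation of the monotone ML simulations in [5], since it excludes increases when pixels grow moderately, counts are spread over the subsets, and $\Gamma_k$ decays slowly. We have not tested its hypothesis on those simulations. The constants $c$, $5$ and $6/7$ have not been optimized, and Theorems 3 and 4 are proved only for a fixed subset order.

## APPENDIX

Here $\beta=0$, and we rescale the pixels so that $D_j=1$. Entries with $g_iH_{ij}=0$ vanish identically and are omitted. Write $f=f^k$. Let $B_l^-$, $B_l$ and $B_l^+$ be the images obtained by summing the rows in $S_l$ of $C^{k-1}$, $C^k$ and $C^{k+1}$, so that $f=\sum_lB_l$. Put
$$\delta_j^-=\sum_id(C_{ij}^{k-1},C_{ij}^k),\qquad\delta_j^+=\sum_id(C_{ij}^k,C_{ij}^{k+1}).$$

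### A. Proof of (17)

For $i\in S_1$ we have $P_i(f)=C_i^{k+1}$, so this row contributes exactly $\mathrm{KL}(C_i^k,C_i^{k+1})$ to $s_k$.

Now fix $l\ge2$. The images read by $S_l$ in iterations $k$ and $k+1$ are
$$x=\sum_{m<l}B_m+\sum_{m\ge l}B_m^-,\qquad y=\sum_{m<l}B_m^++\sum_{m\ge l}B_m.$$
Hence
$$x+y=f+u,\qquad u=\sum_{m<l}B_m^++\sum_{m\ge l}B_m^-\ge0.\tag{22}$$
Let $\xi_j=(f_j-u_j)/(f_j+u_j)\in(-1,1]$, so that $f_j=(1+\xi_j)(x_j+y_j)/2$.

For $i\in S_l$, put $a=P_i(x)=C_i^k$ and $b=P_i(y)=C_i^{k+1}$. Then
$$\tilde a:=P_i(x+y)=(1-\theta)a+\theta b$$
for some $\theta\in[0,1]$, and
$$P_{ij}(f)=\frac{\tilde a_j(1+\xi_j)}{1+g_i^{-1}\sum_{j'}\tilde a_{j'}\xi_{j'}}.$$
Using $\log(1+t)\le t$ on the denominator, and $\mathrm{KL}(a,\tilde a)\le\theta\,\mathrm{KL}(a,b)$ by convexity, we get
$$\mathrm{KL}(a,P_i(f))\le\theta\,\mathrm{KL}(a,b)+\sum_ja_j\big[\xi_j-\log(1+\xi_j)\big]+\theta\sum_j(b_j-a_j)\xi_j.$$

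The inequality $d(a_j,(1-\xi_j/2)b_j)\ge0$, together with $-t-\log(1-t)\le t^2$ for $|t|\le1/2$, gives
$$(b_j-a_j)\xi_j\le2d(a_j,b_j)+a_j\xi_j^2/2.$$
Therefore
$$\mathrm{KL}(a,P_i(f))\le3\,\mathrm{KL}(a,b)+\sum_ja_j\big[\xi_j-\log(1+\xi_j)+\xi_j^2/2\big].\tag{23}$$

To bound the bracket, drop the index $j$ and set $\tau=\sqrt{u/f}$. Then
$$\xi^2=(1-\tau)^2\Big(\frac{1+\tau}{1+\tau^2}\Big)^2\le\tfrac32(1-\tau)^2,$$
because the fraction is at most $(1+\sqrt2)/2$. If $\xi\ge0$, then $\xi-\log(1+\xi)\le\xi^2/2$. If $\xi<0$, then
$$\xi-\log(1+\xi)\le\frac{\xi^2}{2(1+\xi)}=\frac{(1-\tau^2)^2}{4(1+\tau^2)}\le\tfrac12(1-\tau)^2.$$
In both cases the bracket in (23) is at most $\frac32(\sqrt{f_j}-\sqrt{u_j})^2/f_j$.

Now $f_j=\sum_iC_{ij}^k$ and $u_j=\sum_iC'_{ij}$, where each row of $C'$ is the corresponding row of $C^{k-1}$ or $C^{k+1}$. The reverse triangle inequality and $(\sqrt s-\sqrt t)^2\le d(s,t)$ give
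$$(\sqrt{f_j}-\sqrt{u_j})^2\le\sum_i\Big(\sqrt{C_{ij}^k}-\sqrt{C'_{ij}}\Big)^2\le\delta_j^-+\delta_j^+.$$
This bound does not depend on $l$. Summing over all rows and using $\sum_iC_{ij}^k=f_j$, we obtain
$$s_k\le3\sum_j\delta_j^++\tfrac32\sum_j(\delta_j^-+\delta_j^+).$$
This is the first inequality in (17), and the second follows from (4).

### B. Proof of (19)

Since $k\ge2$, the formula for $x$ above also holds for $l=1$. Let $\psi(z)=\log z+1/z-1$. For $i\in S_l$ and $a=P_i(x)$,
$$\mathrm{KL}(a,P_i(f))=\sum_ja_j\log\frac{x_j}{f_j}+g_i\log\sum_j\frac{a_jf_j}{g_ix_j}\le\sum_ja_j\psi(x_j/f_j).\tag{24}$$

Fix $j$, and put $\pi_l=B_{lj}/f_j$ and $t_l=\sum_{m\ge l}\pi_m$. For an $l$ with $\pi_l>0$, write $t=t_l$ and $v=x_j/f_j-1$. Then $f_j(t+v)=\sum_{m\ge l}B_{mj}^-$, so the log-sum inequality gives
$$f_j\,d(t+v,t)\le\delta_j^-.\tag{25}$$
We claim that
$$\psi(1+v)\le\kappa_k\max(t,\tfrac14)\,d(t+v,t).\tag{26}$$
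The proof uses Taylor's formula
$$d(t+v,t)=v^2\int_0^1\frac{1-r}{t+rv}\,dr.$$

If $v\le0$, this formula and $t\le1$ show that $d(1+v,1)\le t\,d(t+v,t)$. Also $\psi(1+v)=d(1+v,1)/(1+v)$ and $1/(1+v)\le\kappa_k$. This gives (26).

If $v\ge0$, let $t'=\max(t,\frac14)$. The formula shows that $d(t'+v,t')\le d(t+v,t)$. Since $\log(1+z)\ge2z/(2+z)$ for $z\ge0$,
$$\frac{\partial}{\partial v}\,t'd(t'+v,t')=t'\log(1+v/t')\ge\frac v{1+2v}\ge\frac v{(1+v)^2}=\psi'(1+v).$$
Integrating from 0 and using $\kappa_k\ge1$ gives (26) again.

Finally, $t_l-t_{l+1}=\pi_l$, so
$$\sum_l\pi_l\max(t_l,\tfrac14)\le\sum_l\pi_lt_l+\int_0^{1/4}(\tfrac14-t)\,dt=\frac{1+\sum_l\pi_l^2}2+\frac1{32}\le\frac{17+16\sigma_k}{32}.$$
Summing (24) over all rows and applying (25) and (26) proves (19).
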